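# Optimal ordering of accessible sets in the dynamical modelling of quantum network systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state space model of a qubit network is indexed by the accessible set $G$ of the measurement. We ask how narrow a band the state matrix can occupy when $G$ is ordered optimally. For every Hamiltonian on $N$ qubits and every measured Pauli string, each ordering has bandwidth at least $(\sqrt{3/(4\pi)}-o(1))|G|N^{-3/2}$. The same bound holds for the largest block of a block tridiagonal ordering. The constant is sharp, and an Ising chain with a probe qubit attains it. For periodic finite-range chains with open ends and a fixed Pauli measurement at one end, the optimal bandwidth has order $|G|N^{-\alpha}$. The exponent $\alpha$ takes exactly the values $0$, $1/2$, $1$ and $3/2$, and we give a rule that determines it. For the exchange chain we also find the leading constant and an asymptotically optimal ordering.

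## I. INTRODUCTION

State space models of qubit networks are used in Hamiltonian identification [1]. The state vector lists the expectations of the Pauli strings that are dynamically coupled to the measurement, and these strings form the accessible set. Yu, Wang, Dong, Petersen and Xiang [2] attached a graph to this set and sought a good ordering of its vertices. For the exchange chain they ordered it in layers, one for each added qubit. Their criteria are qualitative, which leaves open how good an ordering can be.

The same graph has since been studied as the commutator graph [3], [4]. Its components are orbits of groups generated by transvections [5], [6]. These orbits and the associated Lie algebras have been classified [7]–[9], so membership in an accessible set is well understood. Ordering depends also on the edges, which the Lie algebra does not determine [4]. Polynomial diameter bounds are known for classical groups generated by transvections [10], and the bandwidth of a connected graph $G$ is at least $(|G|-1)/\operatorname{diam}G$. On the extremal chain found below, however, this inequality loses a factor of order at least $\sqrt N$. Optimal orderings are classical for hypercubes [11], and bandwidth has been used to order the sites of quantum systems [12], [13]. We know of no such results for general accessible sets.

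We first find the asymptotically smallest bandwidth, relative to $|G|$, over all Hamiltonians and all Pauli measurements. The main step compares an arbitrary accessible set with a weighted product space, to which Bobkov's isoperimetric method [14] applies. We then determine the order of the optimal bandwidth for every open periodic finite-range chain with a fixed Pauli measurement. Finally, we show that the layer ordering of [2] can be improved asymptotically by factors of at least $2$, $4$ and $6$ in its three examples whose graphs are not paths.

Section II states the problem, and Section III contains the main results. Section IV treats examples, and Section V concludes. The comparison with a product space is proved in the Appendix.

## II. PROBLEM FORMULATION

### A. Accessible sets and their graphs

We identify Pauli strings on $N$ qubits, up to phase, with vectors in $V=\mathbb F_2^{2N}$. Multiplication becomes addition, and $\langle u,v\rangle=1$ exactly when $u$ and $v$ anticommute. Write
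$$H=\sum_{p\in F}h_p\,p,\qquad h_p\ne0,$$
where $F$ is a set of nonidentity Pauli strings, called *terms*. The measurement $M$ is one Pauli string.

We say that $v$ *lights* $u$ if $\langle v,u\rangle=1$. A *move* replaces $v$ by $v+p$ for a lit term $p$. The accessible set $G$ consists of the strings reachable from $M$. We regard it as a graph whose edges are the moves, with distance $d$. It is the orbit of $M$ under the transvections $T_pv=v+\langle v,p\rangle p$.

The expectations of the strings in $G$ satisfy $\dot{\mathbf x}=A\mathbf x$. The entry of $A$ belonging to a move by $p$ is $\pm2h_p$, and all other entries vanish.

### B. The ordering problem

**Definition 1.** The *optimal bandwidth* is
$$b(G)=\min_\pi\max_{u\sim v}|\pi(u)-\pi(v)|,$$
where $\pi:G\to\{1,\dots,|G|\}$ is a bijection. We put $b(G)=1$ if $|G|=1$. A *layering* is a 1-Lipschitz function $f:G\to\mathbb Z$. The *optimal block size* is $\beta(G)=\min_f\max_t|f^{-1}(t)|$, with the minimum over layerings.

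Layerings are the partitions of the state vector that make $A$ block tridiagonal. Cutting an ordering into consecutive blocks, and conversely listing a layering level by level, gives
$$\beta(G)\le b(G)\le2\beta(G).\tag{1}$$

**Problem 1.** How small can $b(G)/|G|$ be on $N$ qubits, and how does it scale along a given periodic chain?

**Remark 1.** As in [2], we only permute the Pauli basis and allow no other change of coordinates. For several measured strings, $b$ and $\beta$ are the maxima over the components of the graph.

Let $\operatorname{sp}(G)$ be the largest variance of a 1-Lipschitz function under the uniform measure. This is the spread constant of [15]. Chebyshev's inequality gives
$$\beta(G)\ge\frac{3|G|}{4\bigl(1+4\sqrt{\operatorname{sp}(G)}\bigr)}.\tag{2}$$

## III. MAIN RESULTS

### A. Distances in accessible sets

The *frustration graph* has the terms as vertices and joins anticommuting pairs. Adjacency, distance and connectedness of terms refer to this graph.

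For $K\subseteq F$ and $x\in\mathbb F_2^K$, put $v(x)=M+\sum x_pp$ and
$$q(x)=\sum_px_p\bigl(1+\langle M,p\rangle\bigr)+\sum_{\{p,p'\}}x_px_{p'}\langle p,p'\rangle .$$
Flipping $x_p$ preserves $q$ exactly when $v(x)$ lights $p$. Let $\tilde G(K)$ be the component of $0$ in the subgraph of the cube induced on $\{q=0\}$. It is the accessible set in the formal space $\hat V$, in which $M$ and the terms of $K$ are independent vectors with the same pairings as in $V$.

The graph $\tilde G(F)$ is the Cartesian product of the graphs $\tilde G(K)$ over the components $K$ of $F$. Components in which $M$ lights no term contribute one point and are discarded. The map $v:\tilde G(F)\to G$ is 1-Lipschitz. It intertwines two transitive group actions, so it preserves the uniform measure.

**Lemma 1.** *Let $p_1,\dots,p_l$ be an induced path of terms, with sum $u$. If $v$ lights $u$, then $d(v,v+u)\le l$.*

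*Proof.* An odd number of the $p_i$ are lit. Move by the first lit one. Each nonempty remaining segment now has an odd number of lit terms. The two segments commute, so induction applies to them in turn. ∎

We use the following known dichotomy; see [8, Theorem 6.1], [16] and [6, Theorems 3.3 and 3.7]. A connected set of terms satisfies exactly one of these conditions.

* It is the *line graph* of a connected loopless multigraph $\Delta$. That is, the terms are the edges of $\Delta$, and two anticommute exactly when they share exactly one endpoint.
* It contains a *core*, a connected set $C$ of six terms of type $E_6$. A core is a basis of a nondegenerate space $W$. Let $Q$ be the quadratic form on $W$ that polarizes to $\langle\cdot,\cdot\rangle$ and equals $1$ on $C$. The group generated by the transvections of $C$ has two orbits on $W\setminus\{0\}$: the 27 vectors with $Q=0$ and the 36 with $Q=1$.

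An induced Dynkin diagram $E_6$ is an example of a core. The descriptions of the orbits in the next two lemmas are known [5], [6], [9]. We derive them again because we need distance bounds.

Suppose first that $K$ is connected and contains a core $C$. For $p\in K\setminus C$, let $d_p$ be its distance to $C$, and let $D=\max d_p$ (zero if $K=C$). Let $u_p$ be the sum of the $d_p$ terms outside $C$ on a shortest path from $p$ to $C$.

Decompose vectors as $v=w+z$ with $w\in W$ and $z\in W^\perp$. Call $v$ *active* if $w\neq0$, and call $[v]=(z,Q(w))$ its *class*. The vector $u_p=w_p+z_p$ lights a term of $C$, so $w_p\neq0$. Define
$$\tau_p(z,a)=\bigl(z+z_p,\ a+1+Q(w_p)+\langle z,z_p\rangle\bigr).\tag{3}$$
Substitution shows that the $\tau_p$ are commuting involutions. In $\hat V$, the set $C$ and the $u_p$ form a basis of $\mathbb F_2^K$. Let $y(x)$ list the coefficients of the $u_p$ in $x$, and write $\tau^y=\prod\tau_p^{y_p}$.

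**Lemma 2.** *The following hold with absolute constants.*

1. *In $V$ and in $\hat V$, active vectors of the same class are within 35 moves. An active $v$ is within $d_p+O(1)$ moves of every active vector of class $\tau_p[v]$.*
2. *In both spaces, a vector that lights a term of $K$ is within $2D+O(1)$ moves of an active vector of its own class.*
3. *If $M$ lights a term of $K$, then $\tilde G(K)$ consists of all zeros of $q$ that light a term of $K$. It has density at least $27/64$ in $\mathbb F_2^K$ and diameter $O(|K|^2)$. Each of its points $x$ has class $\tau^{y(x)}[M]$.*

*Proof.* The first claim follows from the orbit sizes of the core. Now let $w\ne0$. The sums of $(-1)^{Q(w')}$ and of $(-1)^{Q(w')+\langle w,w'\rangle}$ over $w'\in W$ are $\pm8$. Thus each pair of values $(Q(w'),\langle w,w'\rangle)$ occurs at least $(64-16)/4=12$ times. Choose $w'\notin\{0,w\}$ with
$$Q(w')=Q(w_p),\qquad\langle w,w'\rangle=1+\langle z,z_p\rangle .$$
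Some product $\gamma$ of at most 35 core transvections sends $u_p$ to $w'+z_p$, which $v$ lights. Apply $\gamma^{-1}$, then Lemma 1, then $\gamma$. This takes $v$ to the active vector $v+w'+z_p$ of class $\tau_p[v]$ and proves part 1.

For part 2, let $v$ be inactive and let $p$ be a lit term nearest to $C$. Then $u_p$ is lit, and $v+u_p$ is active of class $\tau_p[v]$. Use Lemma 1 to reach it and part 1 to return to the class $[v]$.

For part 3, extend $Q$ to a quadratic form on $\hat V$, with the given polarization, by setting $Q(M)=0$ and $Q=1$ on $K$. Then $q(x)=Q(M+x)=Q(w)+Q(z)$. Since $Q(u_p)=1$, the map (3) preserves $a+Q(z)$. The zeros of $q$ with given $y$ therefore form the single class $\tau^y[M]$, which has at least 27 active points. Parts 1 and 2 now give connectedness and the diameter bound. ∎

Suppose next that $K$ is connected, $|K|\ge2$, and $K$ is the line graph of $\Delta$, which has $m\ge3$ vertices. Call an edge $e$ *negative* if $\phi(e):=\langle M,e\rangle=1$. Call $K$ *balanced* if every cycle of $\Delta$ has an even number of negative edges. Two parallel edges count as a cycle.

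Regard $x\in\mathbb F_2^K$ as an edge set, and let $s=\partial x\in\mathbb F_2^m$ be its vector of degrees modulo 2. The edge $e=aa'$ is lit exactly when
$$\phi(e)+s_a+s_{a'}=1,\tag{4}$$
and its move flips $s_a$ and $s_{a'}$. Let $S=\partial\tilde G(K)$, with these moves as edges. Put $\mathcal Z=\{\zeta:\partial\zeta=0,\ \phi(\zeta)=0\}$.

**Lemma 3.** *Assume that some edge is negative.*

1. *The fibres of $\tilde G(K)\to S$ are cosets of $\mathcal Z$, and $d(x,x+\zeta)=O(m+|\zeta|)$ for $\zeta\in\mathcal Z$.*
2. *If $K$ is balanced, then $S$ is the set of all placements of $k$ identical particles on distinct vertices, for some $0<k<m$. A move carries a particle along an edge to an empty vertex. Emptying an occupied vertex $a$ and filling an empty vertex $a'$ takes at most $\operatorname{dist}_\Delta(a,a')$ moves.*
3. *Otherwise, let $\Lambda$ be a cycle of length $L$ with $\phi(\Lambda)=1$, and let $d_a$ be the distance from $a$ to $\Lambda$. Then $S$ consists of all vectors of even weight, and*
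$$d(s,s')\le\sum_{a:\,s_a\ne s'_a}(d_a+L/2).$$

*Proof.* If $\partial\zeta=0$, then $\zeta$ is orthogonal to all terms, and
$$q(x+\zeta)-q(x)=\phi(\zeta)+\tfrac12\sum_a\deg_\zeta(a)^2=\phi(\zeta)\pmod 2 .$$
So each fibre lies in a coset of $\mathcal Z$.

For the converse, fix $\zeta\in\mathcal Z$ and an edge $e$ lit at $x$. Adjacent terms satisfy $T_pT_{p'}p=p'$, and parallel edges have a common neighbour. Hence four transvections suffice to carry an edge to any edge that shares an endpoint with it. For a cycle $e_1,\dots,e_l$ we have $T_{e_l}\cdots T_{e_3}e_2=e_2+\dots+e_l$. Thus $O(l)$ transvections carry $e_1$ to the sum of $e_1$ and the cycle.

Split $\zeta$ into edge-disjoint cycles. Carry $e$ around a spanning tree and back, adding each cycle when it is first met. Since the transvections fix cycles, this gives a product $\gamma$ of $O(m+|\zeta|)$ of them with $\gamma e=e+\zeta$. Then $\gamma T_e\gamma^{-1}T_e=T_{e+\zeta}T_e$ takes $M+x$ to $M+x+\zeta$. This proves part 1.

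If $K$ is balanced, then $\phi(aa')=t_a+t_{a'}$ for some nonconstant $t\in\mathbb F_2^m$. Place particles on the support of $s+t$. A simple path in $\Delta$ is an induced path of terms, so (4) and Lemma 1 give part 2.

For part 3, it suffices to flip any pair $a,a'$ in at most $d_a+d_{a'}+L$ moves. Take a forest of shortest paths rooted on $\Lambda$. If $a$ and $a'$ have different roots, the two arcs of $\Lambda$ give two simple paths between them. Exactly one has a lit sum, and Lemma 1 applies.

If they have the same root, take another vertex $o$ of $\Lambda$. Flip $\{a,o\}$ and $\{a',o\}$ in either order. Because $s_o$ changes between the two flips, the two orders together use each of the four available paths once. These paths have total length $2(d_a+d_{a'}+L)$, so one order meets the bound. ∎

### B. The limit for arbitrary networks

**Proposition 1.** *As $N\to\infty$,*
$$\min_{H,M}\frac{b(G)}{|G|}\ \sim\ \min_{H,M}\frac{\beta(G)}{|G|}\ \sim\ \sqrt{\frac3{4\pi}}\;N^{-3/2},$$
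*where $H$ ranges over all $N$-qubit Hamiltonians and $M$ over all Pauli strings. Both minima are attained asymptotically by*
$$H=hX_2+\sum_{k=1}^{N-1}J_kX_kX_{k+1}+\sum_{k=2}^Ng_kZ_k,\qquad M=Z_1,\tag{5}$$
*with all coefficients nonzero.*

The lower bound rests on the following notion.

**Definition 2.** A *product model* of a graph, with weights $c_i\geq0$ and slack $R$, consists of independent finite random variables $\omega=(\omega_i)$ and a map $\Phi$ into the graph such that:

* $d(\Phi\omega,\Phi\omega')\le R+\sum_{i:\,\omega_i\ne\omega_i'}c_i$ for all $\omega,\omega'$;
* $\omega$ can be coupled with a uniform vertex $U$ so that $\mathbb E\,d(\Phi\omega,U)\le R$.

**Lemma 4.** *Every accessible set on $N$ qubits has a product model with*
$$R=O(N),\qquad\max c_i=O(N),\qquad\sum c_i^2\le\tfrac83N^3+O(N^2),$$
*where the constants are absolute.*

The proof is in the Appendix. The next lemma adapts Bobkov's inequality and its tensorization argument [14], [17].

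**Lemma 5.** *Suppose that a sequence of graphs has product models with $\frac14\sum c_i^2\le\sigma^2$ and $1+R+\max c_i=o(\sigma)$. Then $\beta(G)/|G|\ge(1-o(1))/(\sqrt{2\pi}\,\sigma)$.*

*Proof.* Let $I$ be the standard normal density composed with the normal quantile function. Then $I''=-1/I$, $I(0)=I(1)=0$ and $\max I=I(1/2)=1/\sqrt{2\pi}$. Fix $\lambda>1$ and $0<\epsilon<1/2$. We claim that there is $\delta>0$ with the following property. If $g(\omega)\in[\epsilon,1-\epsilon]$ and each variable changes $g$ by at most $\delta$, then
$$I(\mathbb Eg)\le\mathbb E\sqrt{I(g)^2+\lambda\textstyle\sum_i\operatorname{Var}_ig}.\tag{6}$$
Here $\operatorname{Var}_i$ is the variance in $\omega_i$ alone.

For one variable, let $I_-$ and $I_+$ be the extreme values of $I$ on the interval spanned by $g$. Taylor's formula gives $I(\mathbb Eg)-\mathbb EI(g)\le\operatorname{Var}g/(2I_-)$. The right side of (6) exceeds $\mathbb EI(g)$ by at least $\lambda\operatorname{Var}g/(2I_++\sqrt\lambda\delta)$. This is enough when $\delta$ is small.

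For $r$ variables, apply induction to the average $\bar g=\mathbb E_rg$ over the last one. We have
$$I(\bar g)\le\mathbb E_r\sqrt{I(g)^2+\lambda\operatorname{Var}_rg},\qquad\sqrt{\operatorname{Var}_i\bar g}\le\mathbb E_r\sqrt{\operatorname{Var}_ig}.$$
Convexity of the Euclidean norm then gives (6).

Now suppose that $\beta(G)/|G|\le\theta/\sigma$ along a subsequence, with $\theta$ fixed. Take an optimal layering $f$ with median $0$, and set
$$Y(\omega)=\frac1\sigma\min_{\omega'}\Bigl(f(\Phi\omega')+\sum_{i:\,\omega_i\neq\omega'_i}c_i\Bigr).$$
The variable $\omega_i$ changes $Y$ by at most $c_i/\sigma$, and $\mathbb E|Y-f(U)/\sigma|\le2R/\sigma=o(1)$. Hence, for each fixed $\eta>0$,
$$\Pr(|Y|\le\eta)\le2\theta\eta+o(1),\qquad\Pr(\pm Y\ge\eta)\le\tfrac12+o(1).$$

Let $g$ equal $\epsilon$ for $Y\le-\eta$, equal $1-\epsilon$ for $Y\ge\eta$, and be linear in $Y$ in between. Then
$$|\mathbb Eg-\tfrac12|\le2\theta\eta+o(1),\qquad\mathbb EI(g)\le I(\epsilon)+2\theta\eta+o(1).$$
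The quantity $(\sum\operatorname{Var}_ig)^{1/2}$ is at most $1/(2\eta)$ and vanishes unless $|Y|\le\eta+o(1)$. Its mean is therefore at most $\theta+o(1)$. For small $\eta$, (6) gives
$$I(\tfrac12-2\theta\eta)\le I(\epsilon)+2\theta\eta+\sqrt\lambda\,\theta .$$
Letting $\eta,\epsilon\to0$ and $\lambda\to1$ yields $\theta\ge1/\sqrt{2\pi}$. ∎

*Proof of Proposition 1.* Lemmas 4 and 5, with $\sigma^2=\frac23N^3+O(N^2)$, give the lower bound for $\beta$. By (1), it remains to order the accessible set of (5).

Put $n=2N-2$. The terms $X_2,Z_2,X_2X_3,Z_3,\dots,Z_N$ are the edges of a path on the vertices $0,\dots,n$. The remaining term $X_1X_2$ doubles the first edge and is the only negative edge. The terms are linearly independent and $\mathcal Z=0$. Lemma 3 thus identifies $G$ with the vectors $(s_1,\dots,s_n)\in\{0,1\}^n$. A move flips $s_1$ or exchanges two unequal neighbouring bits.

Order $G$ by increasing *level* $\sum is_i$, and within a level by decreasing binary value $\sum2^is_i$. Every edge joins some $s$ at a level $t$ to some $s'$ at level $t+1$ with a larger binary value.

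Fix $k$, and group vectors by their level and their $k$ leading binary digits. A vector between $s$ and $s'$ either has level $t$ and leading digits at most those of $s$, or has level $t+1$ and leading digits at least those of $s$. At most $2^k+1$ groups occur, so
$$b(G)\le(2^k+1)\mu_{n-k},\tag{7}$$
where $\mu_n$ is the largest coefficient of $\prod_{i\le n}(1+\xi^i)$.

For completeness we include the standard estimate
$$2^{-n}\mu_n\le\frac1{2\pi}\int_{-\pi}^{\pi}\prod_{i\le n}\Bigl|\cos\frac{i\theta}2\Bigr|\,d\theta\sim\sqrt{6/\pi}\;n^{-3/2}.$$
The integrand is at most $\exp(-\frac12\sum_i\sin^2(i\theta/2))$. For $\pi/n\le|\theta|\le\pi$ and large $n$, this sum is at least $n/2-1/(2|\sin(\theta/2)|)\ge n/6$. For $|\theta|\le\pi/n$, it is at least $n^3\theta^2/30$. After the substitution $u=n^{3/2}\theta$, the integrand tends to $e^{-u^2/24}$, and dominated convergence gives the estimate.

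Insert it in (7), let $n\to\infty$, and then let $k\to\infty$. The resulting constant is $\sqrt{6/\pi}\,2^{-3/2}=\sqrt{3/(4\pi)}$. ∎

**Remark 2.** The graph of (5) is the Hasse diagram of the poset in Stanley's solution of the Erdős–Moser problem [18]. Its level sizes count the subsets of $\{1,\dots,n\}$ with a given sum. Proposition 1 says that no $N$-qubit network has an asymptotically thinner layering, relative to its size.

### C. Networks with a core near every term

When cores occur throughout a network of bounded degree, ordering gains much less.

**Proposition 2.** *Let the frustration graph be connected, with $n$ terms and maximum degree at most $\kappa$. Assume that every term is within distance $D$ of some core and that $M$ lights a term. Then*
$$\operatorname{sp}(\tilde G(F))=O(n),\qquad b(G)=\Theta(|G|/\sqrt n),$$
*with constants depending only on $\kappa$ and $D$.*

*Proof.* We may take $n$ large. Choose $\Omega(n)$ terms at mutual distance at least 3. The number of them that are lit is a layering of $G$. Each chosen term has a neighbour adjacent to no other chosen term. Under the uniform measure on $\mathbb F_2^F$, they are therefore lit independently with probability $1/2$. By the density bound in Lemma 2, each level has size $O(|G|/\sqrt n)$. By (1) and (2), it remains to bound the spread constant.

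We need a local distance bound. Suppose that two zeros $x,x'$ of $q$ agree outside a connected set $B$ of terms, and that each lights a term of $B$. Enlarge $B$ by $O(1)$ terms so that it stays connected and contains a core. Lemma 2, with $v(x)$ in place of $M$, gives
$$d(x,x')=O(|B|^2).\tag{8}$$

Let $f$ be 1-Lipschitz on $\tilde G(F)$. Extend it to the other zeros of $q$ by the value $f(0)$. Its range has length $O(n^2)$. By the density bound, it suffices to prove $\operatorname{Var}f=O(n)$ for a uniform zero $x$.

Number the terms so that every suffix $\{p_i,\dots,p_n\}$ is connected. Put $f_i=\mathbb E[f\mid x_1,\dots,x_i]$ and $\ell=\lceil n^{1/4}\rceil$.

Fix $i\le n-\ell$. List the suffix, starting from $p_i$, so that all initial segments are connected. From this list, greedily choose $t_0=p_i,t_1,\dots,t_k$ at mutual distance at least 3. Then $k=\Omega(\ell)$, and $t_j$ is among the first $O(j+1)$ entries.

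Fix $x_1,\dots,x_i$. On the remaining subcube, $t_1,\dots,t_k$ are lit independently with probability $1/2$. The restriction of $q$ has degree two, so its zeros have density at least $1/4$. Let $\nu$ be the least $j$ such that $t_1,\dots,t_j$ include both a lit and an unlit term, with $\nu=\infty$ if there is none. Among the zeros in the subcube,
$$\Pr(\nu>j)\le8\cdot2^{-j}\qquad(j\le k).\tag{9}$$

On $\{\nu\le k\}$, flip $x_i$, and if $p_i$ is unlit, also flip the coordinate of the first unlit term among $t_1,\dots,t_k$. This preserves $q$ and the status of every $t_j$. It is therefore a bijection between the parts with $x_i=0$ and $x_i=1$. By (8), it changes $f$ by $O(\nu^2)$. Together with (9), this gives
$$|f_i-f_{i-1}|=O(1+n^22^{-k})=O(1).$$

For $i=n-\ell$, (8) and (9) also bound the conditional variance of $f$ by $O(\ell^4+n^42^{-k})=O(n)$. Adding the variances of the martingale increments completes the proof. ∎

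### D. Periodic chains

A *periodic chain* is given by finitely many nonidentity Pauli strings of finite support on $\mathbb Z$, together with their translates by multiples of a fixed period. Call this set $F_\infty$, and let $F_N$ consist of the terms supported in $[1,N]$. Let $M$ be a fixed Pauli string on the first few qubits, with accessible set $G_N$.

Let $\mathcal K$ be an infinite component of $F_\infty$. It contains two translates of one string, so it is invariant under a nonzero shift. Its terms therefore occur with bounded gaps, and nearby terms are joined by paths of bounded length. Hence there is a constant $c$ such that, for every interval $[l,r]$,

> $(\ast)$ the terms of $\mathcal K$ in $[l+c,r-c]$ are joined to each other by paths of terms in $[l,r]$.

For large $N$, the set $\mathcal K\cap F_N$ thus has one *long component* $K_N$, with $\Theta(N)$ terms, and boundedly many other terms. Moreover, $K_N\subseteq K_{N+1}$. If $M$ lights a term of $K_N$, assign it an exponent as follows.

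| Long component | Exponent |
|---|---|
| contains a core | $1/2$ |
| balanced line graph | $1$ |
| unbalanced line graph | $3/2$ |

If no $K_N$ contains a core, König's lemma lets us choose their multigraphs $\Delta_N$ to be nested, and we do so. Containing a term lit by $M$, containing a core and being unbalanced are then monotone in $N$. The exponent is therefore eventually constant.

**Proposition 3.** *For a periodic chain and a fixed Pauli string $M$, let $\alpha$ be the largest eventual exponent of a long component in which $M$ lights a term. Put $\alpha=0$ if there is none. Then*
$$b(G_N)=\Theta\bigl(|G_N|\,N^{-\alpha}\bigr),$$
*with constants depending on the chain and on $M$. All four values of $\alpha$ occur.*

*Proof.* The string $M$ lights boundedly many terms, so $\tilde G(F_N)$ has boundedly many nontrivial factors. Factors that do not come from long components have bounded size. This settles $\alpha=0$.

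For a long component of exponent $\alpha'$, we construct an $O(1)$-Lipschitz integer function that takes each value with probability $O(N^{-\alpha'})$. It will depend only on which terms of $K_N$ are lit, so it is defined on $G_N$. Dividing by a constant and rounding down gives a layering, and hence the upper bound.

For $\alpha'\le1$, we also show that $\operatorname{sp}(\tilde G(K_N))=O(N^{2\alpha'})$. The spread constant is subadditive over Cartesian products, by the variance decomposition. Thus (2) gives the lower bound when $\alpha\le1$. Proposition 1 gives it when $\alpha=3/2$.

*Components with a core.* By periodicity and $(\ast)$, every term of $K_N$ is within bounded distance of a core in $K_N$. Proposition 2 and the layering in its proof give both claims.

In the other two cases, edges of $\Delta_N$ with a common endpoint are at distance at most 2 in the frustration graph. So $\Delta_N$ has bounded degree and $\Theta(N)$ vertices. Let the *position* $r_a$ be the first qubit used by an edge at the vertex $a$. Adjacent vertices have positions differing by $O(1)$, and each position occurs $O(1)$ times. The endpoints of negative edges have position $O(1)$.

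*Balanced components.* Apply $(\ast)$ to the right of the support of $M$. All but boundedly many vertices are joined to each other by nonnegative edges. We may therefore take the particle number in Lemma 3 to satisfy $1\le k=O(1)$. Parts 1 and 2 of that lemma give diameter $O(N)$, and hence spread constant $O(N^2)$.

The lit edges determine the particle set up to complement, and so determine it for large $N$. Use the sum of the particle positions. Conditioning on all particles but one shows that each value has probability $O(1/N)$.

*Unbalanced components.* By (4), the lit edges determine $s$ up to complement. Use the function
$$\Bigl|\sum_a(-1)^{s_a}r_a\Bigr| .$$
A move along a nonnegative edge flips two opposite signs, and a move along a negative edge involves bounded positions. The function is therefore $O(1)$-Lipschitz.

Sárközy and Szemerédi [19] proved that a sum of $n$ distinct positive numbers with independent fair signs takes any value with probability $O(n^{-3/2})$. Here there are $\Theta(N)$ distinct positions. By Lemma 3, $s$ is uniform on the even vectors, and this restriction costs at most a factor 2.

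Section IV gives an example for each exponent. ∎

## IV. ILLUSTRATIVE EXAMPLES

**a) The four exponents.**

* The terms $Z_k$, with $M=X_1$, give $\alpha=0$.
* The Heisenberg chain, with $M=X_1$, gives $\alpha=1/2$. Its frustration graph is connected, and $Z_1Z_2$, $Y_2Y_3$, $X_3X_4$, $Y_4Y_5$, $X_5X_6$, $Z_2Z_3$ induce $E_6$.
* The terms $Z_{2k}$, $Z_{2k-1}Z_{2k}$ and $X_{2k}X_{2k+2}$ are the edges of a path with every second edge doubled. Measuring $Z_2$ is balanced and gives $\alpha=1$. Measuring $X_1$ is unbalanced and gives $\alpha=3/2$.

The last example shows that the exponent depends on the measurement as well as on the Hamiltonian.

**b) The exchange chain.** The chain studied in [2] has the linearly independent terms $X_kX_{k+1}$ and $Y_kY_{k+1}$. They form two components,
$$X_1X_2,\ Y_2Y_3,\ X_3X_4,\dots\qquad\text{and}\qquad Y_1Y_2,\ X_2X_3,\ Y_3Y_4,\dots$$
Each is the line graph of a path on $N$ vertices.

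Fix a nonidentity $M$ and let $N$ be large. With the right ends initially empty, Lemma 3 places $k_1$ and $k_2$ particles on the two paths, where $k=k_1+k_2\ge1$. Thus $|G_N|=\binom N{k_1}\binom N{k_2}$. The graph distance is the $\ell^1$ distance between the sorted lists of positions. Let $\rho_k$ be the density at $k/2$ of a sum of $k$ independent uniform variables on $[0,1]$.

**Proposition 4.** *For the exchange chain and a fixed nonidentity Pauli string $M$,*
$$b(G_N)\sim\rho_k|G_N|/N.$$
*This is attained by ordering by increasing sum of particle positions, and then by decreasing largest position. Every ordering that lists the layers $G_j\setminus G_{j-1}$ successively, as in [2], has bandwidth at least $(k-o(1))|G_N|/N$.*

*Proof.* For $k=1$ the graph is a path, so let $k\ge2$. Remove from the grid $\{1,\dots,N\}^k$ the $O(N^{k-1})$ points with a repetition among the first $k_1$ or among the last $k_2$ entries. Sorting both groups maps the rest onto $G_N$. The fibres have size $k_1!k_2!$, and $\ell^1$ distances do not increase. A layering therefore pulls back and extends to a 1-Lipschitz function on the grid.

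Bollobás and Leader [20] proved that, among subsets of the grid of a given size, initial segments of an order refining the coordinate sum have the smallest neighbourhoods of every radius. Apply this on both sides of a median. The function lies within $\eta N$ of its median with at least the corresponding probability for the coordinate sum, up to $o(1)$. Letting $N\to\infty$ and then $\eta\to0$ gives $\beta(G_N)\ge(\rho_k-o(1))|G_N|/N$.

For the upper bound, let $n(t,j)$ count the points of $\{1,\dots,j\}^k$ with sum $t$. A move that raises the sum from $t$ to $t+1$ does not lower the largest position $j$. In the stated ordering, it therefore spans at most
$$\frac{n(t,j)+n(t+1,N)-n(t+1,j-1)}{k_1!\,k_2!}$$
places. Raising the first coordinate shows that $n(t,j)\le n(t+1,j-1)+O(N^{k-2})$. Since $\max_tn(t,N)\sim\rho_kN^{k-1}$, the upper bound follows.

For large $j$, the layer $G_j\setminus G_{j-1}$ consists of the placements with largest position $j$. For fixed $r$, each of the last $r$ layers has size $(k+o(1))|G_N|/N$. Moving a leading particle from $N-r$ to $N$ takes $r$ moves and passes $r-1$ whole layers. Letting $r\to\infty$ after $N\to\infty$ proves the last claim. ∎

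The six measurements of [2] give the following values. The last column is $k/\rho_k$.

| $M$ | $(k_1,k_2)$ | Size of $G_N$ | Asymptotic $b(G_N)$ | Gain over layer ordering, at least |
|---|---|---|---|---|
| $X_1$, $Z_1Y_2$, $Z_1Z_2X_3$ | $(0,1)$ | $N$ | $1$ | $1$ |
| $Z_1$ | $(1,1)$ | $N^2$ | $N$ | $2$ |
| $Y_1Z_2$ | $(2,1)$ | $N^2(N-1)/2$ | $3N^2/8$ | $4$ |
| $X_1Y_2Z_3$ | $(2,2)$ | $N^2(N-1)^2/4$ | $N^3/6$ | $6$ |

The first two rows recover the classical bandwidths of a path and a square grid.

## V. CONCLUSION

For a Pauli measurement on $N$ qubits, the ratio of the model dimension to the bandwidth is at most $(\sqrt{4\pi/3}+o(1))N^{3/2}$ in any ordering, and a probed Ising chain reaches this limit. For open periodic finite-range chains with a fixed Pauli measurement, the best ratio has order $1$, $N^{1/2}$, $N$ or $N^{3/2}$. The frustration graph and the terms that anticommute with the measurement determine which case holds. We found the leading constant for the exchange chain, but have not determined it for a general periodic chain.

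## APPENDIX: PROOF OF LEMMA 4

Divide the components of $F$ into three groups: single terms, line graphs with at least two terms, and components with a core. The set $G$ is the image of the product of their three accessible sets under $(v_1,v_2,v_3)\mapsto v_1+v_2+v_3$. This map is 1-Lipschitz and preserves the uniform measure. It suffices to construct a model for each group, concatenate the weights and add the slacks.

**Single terms.** These remain lit at all times. Their accessible set is a translate of their span and has diameter at most $2N$. It has a model with no variables and slack $2N$.

**Line graphs.** Let the multigraphs have $m_j$ vertices. The form on the span of the $j$th component has the same rank $n_j$ as the dot product on the even vectors of $\mathbb F_2^{m_j}$. Thus $n_j\ge\max(2,m_j-2)$. Different components are orthogonal. If the components with a core together span dimension $n_0$, then
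$$n_0+\sum_{j\ge1}n_j\le2N,\qquad\sum_jm_j\le4N.\tag{10}$$

First we show that points $x,x'$ with $\partial x_j=\partial x_j'$ for all $j$ have images at distance $O(N)$. The space $\mathcal Z_j$ has a basis whose members each use one edge outside a fixed set of at most $m_j$ edges. To obtain it, take the fundamental cycles of a spanning tree. If some have $\phi=1$, add one of these to the others with $\phi=1$ and discard it.

The image of $x+x'$ in $V$ is the image of a sum of at most $2N$ such basis vectors. It is therefore the image of some $(\zeta_j)$ with $\zeta_j\in\mathcal Z_j$ and $\sum|\zeta_j|\le\sum m_j+2N$. Part 1 of Lemma 3 and (10) give the distance bound.

Paths in $S_j$ lift, and all fibres of $\partial$ have equal size. Models of the $S_j$ consequently give a model for this group, with additional slack $O(N)$. We now give each $S_j$ a model with slack at most $m=m_j$, weights at most $m$, and
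$$\sum c_i^2\le1^2+\dots+m^2.\tag{11}$$

In the balanced case we use a sequential shuffle, in the spirit of Maurey's argument for permutations [21]. Order the vertices $a_1,\dots,a_m$ so that every initial segment is connected. Start from a fixed placement. For $i=m,\dots,2$, exchange the contents of $a_i$ and $a_{\omega_i}$, with $\omega_i$ uniform on $\{1,\dots,i\}$. The result is uniform.

Changing $\omega_i$ alone affects at most three positions, all in $\{a_1,\dots,a_i\}$. The particle number is fixed, so at most one particle is relocated. By Lemma 3, we may take $c_i=i-1$.

In the unbalanced case, take one fair bit for each vertex and correct the parity at a fixed vertex. Lemma 3 gives weights $d_a+L/2$ and slack at most $m$. The cycle contributes $L^3/4\le1^2+\dots+L^2$ to the sum of squares. The $i$th nearest vertex outside the cycle has weight at most $L+i$. This proves (11).

**Components with a core.** Let these be $K_1,\dots,K_J$. Choose a core $C_j$ in each, with span $W_j$, and let $D_j$ be the largest distance to it. The span of $K_j$ contains a nondegenerate subspace of dimension at least $\max(6,D_j)$, because an induced path with an even number of terms is nondegenerate. Orthogonality gives
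$$\sum_j(D_j+1)=O(N).\tag{12}$$

Write $v=w_1+\dots+w_J+z$ with $w_j\in W_j$ and $z$ orthogonal to all $W_j$. The class of $v$ is now $(z,Q(w_1),\dots,Q(w_J))$, and $v$ is active if every $w_j\ne0$. For $p\in K_j\setminus C_j$, formula (3) acts on $z$ and on the $j$th bit. All these involutions commute. Lemma 2 applies to one component at a time, since moves in $K_j$ leave the other $w_{j'}$ unchanged.

Let $\mathcal O$ be the orbit of $[M]$. The $\tau_p$ generate a transitive abelian permutation group of $\mathcal O$, which is therefore regular and isomorphic to some $\mathbb F_2^r$. The $z_p$ span dimension $n_0-6J$, so $r\le n_0-6J+J\le n_0$.

Choose a basis $\tau_{p_1},\dots,\tau_{p_r}$ greedily in order of increasing $d_p$. We claim that
$$d_{p_i}\le i.\tag{13}$$
Otherwise, a shortest path from $p_i$ contains terms $s_1,\dots,s_{i+1}$ at distances $1,\dots,i+1$ from its core. For $k\le l\le i$, the pairing $\langle z_{s_k},s_{l+1}\rangle=\langle u_{s_k},s_{l+1}\rangle$ is $1$ when $k=l$ and $0$ when $k<l$. Hence $z_{s_1},\dots,z_{s_i}$ are independent, and so are $\tau_{s_1},\dots,\tau_{s_i}$. The greedy choice would then have found $i$ basis elements before $p_i$, a contradiction.

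For fair bits $\omega_1,\dots,\omega_r$, let $\Phi\omega$ be an active vector of class $\prod\tau_{p_i}^{\omega_i}[M]$. It is accessible by Lemma 2. That lemma and (13) give the first condition of Definition 2, with $c_i=i+O(1)$ and slack $35J$.

The second condition needs an argument, because the classes have unequal sizes. Let $f$ have mean zero and be 1-Lipschitz on a Hamming cube. For every polynomial $g$ of degree at most two over $\mathbb F_2$, we claim that
$$|\mathbb E\,f(-1)^g|\le2.\tag{14}$$
For affine $g$, the left side is at most $1/2$. Otherwise write $g=(x_i+l)(x_j+l')+g'$, where $l,l'$ are affine and $g'$ is at most quadratic in the remaining variables. Let $\bar f$ be the average of $f$ over $x_i,x_j$. Then $|f-\bar f|\le1$ and $\mathbb E\bar f(-1)^g=\frac12\mathbb E\bar f(-1)^{g'}$. Induction proves (14).

Apply this to $\mathbb F_2^{K_j}$, in the basis formed by $C_j$ and the $u_p$. By Lemma 2, the indicator of $\tilde G(K_j)$ is
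$$\tfrac12\bigl(1+(-1)^q\bigr)-\mathbf 1_E,$$
where $E$ is the set of zeros that light no term. The points lighting no term form a coset of the radical or the empty set, and $q$ is affine on such a coset. So $E$ is empty or an affine subspace. In the latter case, $\mathbf 1_E$ is an average of functions $(-1)^g$ with $g$ affine.

By (14), the mean of $f$ on $\tilde G(K_j)$ has absolute value at most $3\cdot64/27<8$. Kantorovich–Rubinstein duality now couples a uniform $x_j\in\tilde G(K_j)$ to a uniform point of the cube at expected Hamming distance at most 8. In particular, $y(x_j)$ differs from a uniform vector $y_j'$ in at most 8 places on average.

By Lemma 2, $x_j$ is at expected distance $O(D_j+1)$ from an active point with coordinates $y_j'$. Do this independently for all $j$. By (12), a uniform accessible vector is at expected distance $O(N)$ from an active vector whose class is uniform on $\mathcal O$. That vector is within $35J$ moves of the corresponding $\Phi\omega$. This proves the second condition.

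**Combining the groups.** The total slack and every weight are $O(N)$. By (10), (11), (13) and $m_j\le n_j+2$,
$$\sum c_i^2\le\sum_{j\ge0}\Bigl(\frac{n_j^3}3+O(n_j^2)\Bigr)\le\frac{(2N)^3}3+O(N^2).\qquad∎$$
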